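# Parallel Node Updates Accelerate ClusterFL: Optimal Communication Rates for Non-convex and Strongly Convex Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** ClusterFL trains personalized models with an ADMM iteration in which all nodes update in parallel. Its published analysis treats a centralized version of the update and gives no rate for non-convex models. We show that the parallel update carries an implicit momentum, and that a suitable penalty turns this momentum into acceleration. We assume exact local solves, full participation and one tuned penalty per cluster. The update formulas are unchanged for clusters of at least four nodes.

Let $\beta$ be the clustering weight and $\Delta<\infty$ the initial optimality gap. For $\nu$-weakly convex local terms with $0<\nu\le2\beta$, the iteration reaches an $\varepsilon$-stationary point of the Moreau envelope in $O(\sqrt{\beta\nu}\,\Delta/\varepsilon^2)$ rounds. The centralized version needs $\Omega(\beta\Delta/\varepsilon^2)$ rounds for every penalty above $4\beta$. For arbitrary lower semicontinuous losses, $O(\beta\Delta/\varepsilon^2)$ rounds give an $\varepsilon$-stationary point of the objective. We prove that both upper bounds are optimal for small $\varepsilon$ among span algorithms with local gradient and proximal steps. For $\mu$-strongly convex local terms with $\mu\le2\beta$, the round count improves from order $(\beta/\mu)\log(1/\varepsilon)$ to $\sqrt{\beta/\mu}\log(1/\varepsilon)$. The upper bounds need no smoothness and do not depend on the number of nodes.

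**Additional Key Words and Phrases:** Federated learning, clustering, ADMM, acceleration, communication complexity

## 1 INTRODUCTION

Clustered federated learning gives each user a personal model and pulls together the models of similar users. ClusterFL, proposed by Ouyang, Xie, Zhou, Huang and Xing [15], applies this idea to human activity recognition. It optimizes the weights with the Alternating Direction Method of Multipliers (ADMM), at the cost of one communication round per iteration.

Theorem 1 of [15] states that the limit points are stationary for smooth non-convex losses, provided that the penalty $\rho$ is large relative to the smoothness constant. Theorem 2 of [15] states a linear rate for strongly convex losses when $\rho>4\beta$. However, both proofs use the optimality condition of a joint minimization over all models. In the federated system, each node minimizes over its own model while the others stay at their previous values. Moreover, the non-convex theorem does not bound the number of rounds.

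In this paper, we analyze the parallel update itself. Our key observation is that the outdated models and the dual variable together act as momentum. For a cluster of $C\ge4$ nodes, the damping of this momentum vanishes at $\rho=2\beta\sqrt C$. A penalty suitably placed above this value makes the parallel update faster than the centralized update that it approximates.

With exact local solves and full participation, we obtain the following results.

- **General non-convex models.** For lower semicontinuous losses and an objective bounded below, limit points satisfy the KKT conditions and the round complexity is $O(\beta\Delta/\varepsilon^2)$. The penalty does not depend on the losses (Theorem 1).
- **Accelerated non-convex rate.** For $\nu$-weakly convex local terms with $0<\nu\le2\beta$, the complexity for Moreau stationarity drops to $O(\sqrt{\beta\nu}\,\Delta/\varepsilon^2)$. This is our main result (Theorem 2). It uses a constant penalty and no extrapolation, averaging or restart.
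- **Accelerated linear rate.** For $\mu$-strongly convex local terms with $\mu\le2\beta$, the objective error decays as $(1+\sqrt{\mu/(8\beta)})^{-t}$ (Theorem 3).
- **Optimality.** For small $\varepsilon$, no span algorithm improves the two non-convex rates by more than a constant factor (Theorem 4). The centralized update with $\rho>4\beta$ attains neither accelerated rate (Proposition 1).

Section 2 discusses earlier work. Sections 3 and 4 give the motivation and the main idea. Sections 5 and 6 state the upper and lower bounds, and Sections 7 and 8 discuss limitations and conclude. The proofs are in the appendices.

## 2 RELATED WORK

**Non-convex ADMM.** The analysis in [15] follows the augmented Lagrangian argument of Hong et al. [10]. Themelis and Patrinos [18] obtain tight penalty ranges for two-block ADMM with one smooth and one lower semicontinuous term. For the concave quadratic term of ClusterFL, their condition is $\rho>4\beta$. Proposition 1 shows that no refinement of the two-block analysis in this range can give our accelerated rates.

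**Parallel ADMM.** Parallel (Jacobi) updates can diverge even on convex problems [9]. They are usually stabilized by relaxation or proximal terms [6, 9]. For non-convex problems, Melo and Monteiro [14] prove an $O(\varepsilon^{-2})$ bound with proximal terms that grow with the number of blocks. Maia et al. [13] handle general linear constraints in $O(\varepsilon^{-3})$ iterations. Xu and Zhang [20] accelerate a Jacobi scheme for strongly convex problems by varying its parameters, and Li et al. [12] add explicit inertia to federated ADMM. In our analysis, parallelism itself causes the acceleration. We are not aware of an earlier result of this kind.

**Accelerated Methods and Lower Bounds.** For one cluster, our objective is the mixing objective of personalized federated learning. Hanzely et al. [8] determine its communication complexity in the strongly convex case. For $L$-smooth, $\nu$-weakly convex problems, methods that nest an accelerated solver inside a proximal loop reach the order $\sqrt{L\nu}/\varepsilon^2$ up to logarithms [3, 11, 16]. These orders are therefore known for other algorithms, and our contribution is to prove them for the ClusterFL iteration.

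Non-convex lower bounds for gradient oracles appear in [4, 21]. Ours counts communication rounds and allows unlimited local gradient and proximal steps. It combines a chain in the style of [4] with the odd–even splitting of [2, 8]. Our upper bounds adapt the energy and cross-term Lyapunov functions used for inertial and accelerated methods [1, 7, 19].

## 3 MOTIVATION

### 3.1 Centralized and Federated Updates

Let $W\in\mathbb R^{M\times D}$ have the local models $w_i$ as rows, and let $F\in\mathbb R^{M\times K}$ be the cluster indicator matrix. We use Frobenius norms. For symmetric $S$, we write $\langle X,Y\rangle_S=\operatorname{tr}(X^TSY)$ and $\|X\|_S^2=\langle X,X\rangle_S$, even if $S$ is indefinite. The symbol $\partial$ denotes the limiting subdifferential [17].

With $F$ fixed, ClusterFL minimizes

$$P(W)=\sum_{i=1}^M f_i(w_i)-\beta\|F^TW\|^2=\sum_{i=1}^M h_i(w_i)+\beta\|W\|^2_{I-FF^T}.\tag{1}$$

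Here $f_i$ is the empirical loss plus $\alpha\|w_i\|^2$, and $h_i=f_i-\beta\|\cdot\|^2$ is the *local term*. We call $h_i$ $\sigma$-convex if $h_i-\frac\sigma2\|\cdot\|^2$ is convex. The case $\sigma=\mu>0$ is $\mu$-strong convexity, and $\sigma=-\nu\le0$ is $\nu$-weak convexity. For example, a convex loss gives $\sigma=2(\alpha-\beta)$.

The augmented Lagrangian is

$$L_\rho=\sum_i f_i(w_i)-\beta\|\Omega\|^2+\langle U,F^TW-\Omega\rangle+\frac\rho2\|F^TW-\Omega\|^2 .$$

We start from $\Omega^0=F^TW^0$ and $U^0=-2\beta\Omega^0$, which includes the zero initialization. A round of the *federated update* has two steps.

- **Node Update.** Let $c_i^t$ be row $i$ of $F(U^t+\rho(F^TW^t-\Omega^t))$. In parallel, the nodes compute

$$w_i^{t+1}\in\arg\min_w\ f_i(w)+\langle c_i^t,w\rangle+\frac{\rho d}{2}\|w-w_i^t\|^2.\tag{2}$$

- **Server Update.** The server computes

$$\Omega^{t+1}=\frac{\rho F^TW^{t+1}+U^t}{\rho-2\beta},\qquad U^{t+1}=U^t+\rho(F^TW^{t+1}-\Omega^{t+1}).\tag{3}$$

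For a single cluster of size $C$, we have $F=\mathbf 1/\sqrt C$. With $d=1/C$, step (2) minimizes $L_\rho$ over $w_i$ with the other rows frozen, which is the node update derived in [15, Section 5.2]. The *centralized update* replaces (2) by the joint minimization of $L_\rho$ over $W$.

Write $\Delta=P(W^0)-\inf P$. For $\nu$-weakly convex local terms with $\nu>0$, we measure stationarity through the Moreau envelope, as is standard [5]:

$$\operatorname{gap}_\nu(W)=P(W)-\min_Y\{P(Y)+\nu\|Y-W\|^2\}.\tag{4}$$

Suppose that $\sigma_{\max}(F)\le1$. The inner problem is then $\nu$-strongly convex. If $Y$ is its minimizer, the envelope gradient at $W$ is $2\nu(W-Y)\in\partial P(Y)$, and strong convexity gives

$$\tfrac14\|2\nu(W-Y)\|^2\le 2\nu\operatorname{gap}_\nu(W)\le\operatorname{dist}^2(0,\partial P(W)).\tag{5}$$

### 3.2 Impact of Parallelism on Convergence

The two updates already differ on quadratics.

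**Proposition 1.** *Consider one cluster of size $C$, with $d=1/C$, $\rho>4\beta$ and $h_i(w)=\frac\mu2\|w\|^2$. Let $W^0$ have equal nonzero rows.*

*(a) If $\rho<2\beta\sqrt C$, the federated iterates are unbounded for all sufficiently small $\mu>0$.*

*(b) If $0<\mu\le\beta$, the centralized iterates satisfy $\|W^t\|\ge(1-\frac{\mu}{3\beta})^t\|W^0\|$. Given $\nu>0$ and an integer $T\ge\beta/\nu$, the choice $\mu=\beta/T$ yields*

$$\operatorname{gap}_\nu(W^t)\ge\frac{4}{27}\cdot\frac\beta\nu\cdot\frac\Delta T\qquad\text{for all }t\le T.$$

The proof is in Appendix E. The instance in (a) meets the conditions of [15, Theorem 2]. Hence the rule $\rho>4\beta$ does not ensure convergence of the federated update when $C\ge5$. Part (b) shows that the worst-case cost of the centralized update is at least linear in $\beta/\mu$ and $\beta/\nu$. We will replace both ratios by their square roots.

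## 4 APPROACH OVERVIEW

We use the following notation throughout:

$$\begin{gathered}b=2\beta,\qquad p=b/\rho,\qquad \gamma=\rho d-bp,\qquad G=FF^T,\qquad N=I-G,\\ B=b(1-p^2)G,\qquad\Gamma=\gamma I+bpN,\qquad\delta^{t+1}=W^{t+1}-W^t .\end{gathered}\tag{6}$$

Lemma 1 eliminates $\Omega$ and $U$ from (2)–(3). It gives velocities $V^t$ with $V^0=0$, and subgradients $\xi^{t+1}\in\partial P(W^{t+1})$, such that

$$\delta^{t+1}=(1-p)V^{t+1}+pV^t,\qquad B(V^{t+1}-V^t)+\Gamma\delta^{t+1}+\xi^{t+1}=0.\tag{7}$$

This is an implicit discretization of a particle with mass $B$ and friction $\Gamma$ in the potential $P$. Its energy is

$$E_t=P(W^t)+\tfrac12\|V^t\|_B^2=P(W^t)+\frac{\rho^2-4\beta^2}{4\beta}\|F^TW^t-\Omega^t\|^2,\tag{8}$$

which the server can evaluate from the uploaded models and losses.

We choose $\rho$ so that $\gamma=\sqrt{b\nu}$. The central step, Lemma 4, shows that from any iterate $W^s$ the energy falls by at least $\operatorname{gap}_\nu(W^s)/29$ within $O(\sqrt{b/\nu})$ rounds. The iteration thus makes a constant fraction of the progress of a proximal step on $P$, without setting up the proximal subproblem.

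## 5 CONVERGENCE ANALYSIS

**Assumption 1 (Finite Initial Gap).** *Each $f_i:\mathbb R^D\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, $P(W^0)<\infty$, and $\inf P>-\infty$.*

**Assumption 2 (Parameters).** *We have $\sigma_{\max}(F)\le1$ and $0<d\le1/4$. For some $\eta>0$,*

$$\rho=\frac{\beta}{d}\Big(\eta+\sqrt{\eta^2+4d}\Big).\tag{9}$$

By (1) and Assumption 1, each $f_i$ is bounded below, so (2) has a solution. Equation (9) says that $\gamma=\eta b$. It parametrizes all penalties $\rho>2\beta/\sqrt d$.

**Remark 1.** For a hard cluster assignment, both the problem and the iteration separate over clusters. A cluster of size $C_j\ge4$ runs the original update, with $d=1/C_j$ and

$$\rho_j=\beta\Big(\eta C_j+\sqrt{\eta^2C_j^2+4C_j}\Big).$$

A smaller cluster uses $d=1/4$ in (2) and (9). The inequalities below then add over the clusters. Soft assignments with $\sigma_{\max}(F)\le1$ are covered when all nodes use a common $d\le 1/4$.

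### 5.1 Convergence for General Non-convex Models

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) Suppose that $\eta\ge3/2$, or that all $h_i$ are $\nu$-weakly convex and $\eta>\nu/(4\beta)$. Then $W^{t+1}-W^t$, $U^{t+1}-U^t$ and $F^TW^t-\Omega^t$ are square summable. With $f(W)=\sum_if_i(w_i)$, every limit point satisfies*

$$0\in\partial f(W^*)+FU^*,\qquad U^*=-2\beta\Omega^*,\qquad F^TW^*=\Omega^*.$$

*(b) If $\eta=2$, then*

$$\sum_{t\ge1}\operatorname{dist}^2(0,\partial P(W^t))\le98\,\beta\Delta .$$

Compared with [15, Theorem 1], this removes the Lipschitz gradient and the strong convexity of the subproblems, and it adds a rate. For convex local terms and $C\ge4$, part (a) covers every $\rho>2\beta\sqrt C$. By Proposition 1(a), this threshold cannot be lowered when $C\ge5$. The proof is in Appendix A.

### 5.2 Accelerated Rate for Weakly Convex Models

**Theorem 2.** *Let all $h_i$ be $\nu$-weakly convex with $0<\nu\le2\beta$. Let Assumptions 1 and 2 hold with $\eta=\sqrt{\nu/(2\beta)}$. Then the conclusions of Theorem 1(a) hold, and*

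$$\sum_{t\ge0}\operatorname{gap}_\nu(W^t)\le261\sqrt{\frac{2\beta}{\nu}}\;\Delta .$$

By (5), one of the first $T$ iterates has an envelope gradient of squared norm $O(\sqrt{\beta\nu}\,\Delta/T)$. In this regime, all node subproblems are strongly convex. A short second phase gives a small subgradient at the output itself.

**Corollary 1.** *In the setting of Theorem 2, two successive runs of (2)–(3), the second with a quadratic added to each local loss, produce $W$ with $\operatorname{dist}(0,\partial P(W))\le\varepsilon$. The total number of rounds is*

$$O\Big(\frac{\sqrt{\beta\nu}\,\Delta}{\varepsilon^2}+\sqrt{\frac\beta\nu}\,\log\frac{4\beta}{\nu}\Big).$$

The rate also holds when the clusters are learned by descent steps. Write $P(W,F)$ and $\operatorname{gap}_\nu(W,F)$ to show the dependence on $F$.

**Corollary 2.** *In the setting of Theorem 2, let $F$ range over a set of matrices with $\sigma_{\max}(F)\le1$ on which $P(W,F)\ge\underline P>-\infty$ for all $W$. Suppose that outer iteration $k$ initializes (2)–(3) at $(W_k,F_k)$ as in Section 3.1, runs at least $\lceil8/\eta\rceil$ rounds to obtain $W_{k+1}$, and chooses $F_{k+1}$ with $P(W_{k+1},F_{k+1})\le P(W_{k+1},F_k)$. Then*

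$$\sum_{k\ge0}\operatorname{gap}_\nu(W_k,F_k)\le29\,\big(P(W_0,F_0)-\underline P\big).$$

Theorem 2 and Corollary 2 are proved in Appendix B, and Corollary 1 in Appendix C.

### 5.3 Accelerated Linear Rate for Strongly Convex Models

**Theorem 3.** *Let all $h_i$ be $\mu$-strongly convex with $0<\mu\le2\beta$. Let Assumptions 1 and 2 hold with $\eta=\sqrt{\mu/(2\beta)}$, and let $W^*$ minimize $P$. Then*

$$\frac\mu2\|W^t-W^*\|^2\le P(W^t)-P(W^*)\le\frac32\Big(1+\sqrt{\frac{\mu}{8\beta}}\Big)^{-t}\Delta .$$

For comparison, take $\sigma_{\max}=1$ and $m_f=2\beta+\mu$ in [15, Theorem 2]. The contraction factor stated there is $1/(1+\delta)$ with $\delta\le2\mu\rho/(\rho^2-4\beta^2)<2\mu/(3\beta)$. The proof of Theorem 3 is in Appendix C.

## 6 LIMITS ON COMMUNICATION PERFORMANCE

We use an algorithm class modeled on that of [8].

**Definition 1 (Span Algorithm).** *All nodes start with the zero vector. In each round, node $i$ may apply the following operations, any finite number of times, to the vectors it holds:*

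- *linear combination;*
- *the gradient map $z\mapsto\nabla h_i(z)$;*
- *the proximal map $z\mapsto\arg\min_w h_i(w)+\frac\lambda2\|w-z\|^2$, for any $\lambda>0$ that makes this problem strongly convex.*

*At the end of the round, all vectors are shared with all nodes. Each row of the output is a linear combination of shared vectors.*

**Theorem 4.** *Consider one cluster of $C\ge2$ nodes. Let $0<\nu\le\beta/2$, $\Delta>0$, and let $T\ge2\beta/\nu$ be an integer. There are $\nu$-weakly convex local terms on $\mathbb R^{2T}$, with $12\beta$-Lipschitz gradients and $P(0)-\inf P=\Delta$, such that the output $W$ of every $T$-round span algorithm satisfies*

$$\frac{\|\nabla P(W)\|^2}{2\nu}\ \ge\ \operatorname{gap}_\nu(W)\ \ge\ \frac1{3456}\sqrt{\frac{2\beta}{\nu}}\;\frac\Delta T .$$

The proof is in Appendix D. On these instances, (2)–(3) started at zero is a span algorithm, and the bound matches Theorem 2 up to a constant. For $\nu>\beta/2$, we can use the instance with parameter $\beta/2$.

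Combining Theorem 4 with Theorem 1(b) and Corollary 1 determines the dimension-free complexity of reaching $\operatorname{dist}(0,\partial P)\le\varepsilon$. For every $\nu>0$ and all sufficiently small $\varepsilon$, the federated update achieves the order

$$\frac{\sqrt{\beta\min\{\beta,\nu\}}\;\Delta}{\varepsilon^2},$$

and no span algorithm achieves a smaller order.

For $L$-smooth, $\mu$-strongly convex local terms with $\min\{L,\beta\}/\mu$ large, Hanzely et al. [8, Theorem 3.1] prove that span algorithms need $\Omega(\sqrt{\min\{L,\beta\}/\mu}\,\log(1/\varepsilon))$ rounds to reduce the squared distance to the minimizer by a factor $\varepsilon$. Theorem 3 matches this bound when $L\ge\beta$.

## 7 DISCUSSION

### 7.1 Range of Acceleration

Theorem 2 needs a known bound $\nu\le2\beta$ on the negative curvature of the local terms. A deep network with a small $\beta$ need not satisfy this condition, and then Theorem 1 applies instead. The proof of Theorem 1(b) only uses that each node returns a stationary point of (2) whose value is no larger than the value at $w_i^t$. We have not optimized the numerical constants.

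### 7.2 Other Components of ClusterFL

Our results do not cover stochastic local solvers or the node dropping mechanisms of [15]. The KL-based clustering step of [15] is not known to decrease $P$. To apply Corollary 2, the server can accept a proposed $F$ only if $\sigma_{\max}(F)\le1$ and $\|F^TW\|$ does not decrease. This test needs no communication.

## 8 CONCLUSION

We have shown that the parallel update of ClusterFL is a momentum method whose friction is set by the penalty. With exact local solves and a penalty tuned to each cluster, it attains accelerated rates for local terms with curvature parameter $\nu$ or $\mu$ in $(0,2\beta]$. The centralized update with $\rho>4\beta$ cannot reach these rates. At high accuracy, the non-convex rates are optimal among span algorithms.

# APPENDICES

We abbreviate $P_t=P(W^t)$, $A_t=\|V^t\|_B^2$, $J_t=\|V^{t+1}-V^t\|_B^2$ and $Q=\rho dI+bG$. Under Assumption 2, we have $p^2+\eta p=d\le\frac14$. Therefore

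$$p<\tfrac12,\qquad \eta p\le(\tfrac12-p)(\tfrac12+p)\le\tfrac12-p,\qquad \rho d=b(\eta+p).$$

We also have $N\succeq0$, $0\preceq B\preceq bI$ and $\Gamma\succeq\gamma I\succeq\eta B$.

## A PROOF OF THEOREM 1

We first establish the dynamics (7) and the energy inequalities, and then prove the theorem.

**Lemma 1.** *Let $\rho>4\beta$. Define $V^t$ by $V^0=0$ and the first equation in (7). Then $U^t=-b\Omega^t$ and $F^TW^t-\Omega^t=-pF^TV^t$. Moreover,*

$$W^{t+1}\in\arg\min_W\ P(W)+\tfrac12\|W-W^t\|_Q^2-b(1+p)\langle GV^t,W-W^t\rangle,\tag{10}$$

*and (7) holds with*

$$\xi^{t+1}=-Q\delta^{t+1}+b(1+p)GV^t\in\partial P(W^{t+1}).\tag{11}$$

*Proof.* The two equations in (3) give $U^{t+1}=-b\Omega^{t+1}$, and the same relation holds at $t=0$. Put $r^t=F^TW^t-\Omega^t$. The first equation in (3) becomes $(\rho-b)r^{t+1}=-b(r^t+F^T\delta^{t+1})$, that is,

$$(1-p)r^{t+1}+pr^t=-pF^T\delta^{t+1}.$$

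Since $r^0=0$, induction gives $r^t=-pF^TV^t$. Hence

$$F(U^t+\rho r^t)=-bGW^t+(\rho+b)Fr^t=-bGW^t-b(1+p)GV^t.$$

Sum the objectives in (2) and substitute $f(W)=P(W)+\frac b2\|W\|_G^2$. This gives (10) up to a constant, and (11) is its optimality condition. Finally, $Q=\Gamma+b(1+p)G$ and $\delta^{t+1}-V^t=(1-p)(V^{t+1}-V^t)$ turn (11) into (7). □

**Lemma 2.** *Under Assumptions 1 and 2,*

$$E_t-E_{t+1}\ge\tfrac b2(\eta-1-p)\|\delta^{t+1}\|^2.\tag{12}$$

*If all $h_i$ are $\sigma$-convex, then also*

$$E_t-E_{t+1}\ge\big(\gamma+\tfrac\sigma2\big)\|\delta^{t+1}\|^2+\eta pJ_t.\tag{13}$$

*Proof.* Write $\delta=\delta^{t+1}=\frac12(V^{t+1}+V^t)+(\frac12-p)(V^{t+1}-V^t)$. Pairing the second equation of (7) with $\delta$ gives

$$\langle\xi^{t+1},\delta\rangle=-\tfrac12(A_{t+1}-A_t)-(\tfrac12-p)J_t-\|\delta\|_\Gamma^2.\tag{14}$$

Comparing $W^{t+1}$ with $W^t$ in (10) gives $P_{t+1}-P_t\le\langle\xi^{t+1},\delta\rangle+\frac12\|\delta\|_Q^2$. Then (12) follows from (14), because

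$$2\Gamma-Q=\rho dI-b(1+2p)G\succeq b(\eta-1-p)I.$$

For (13), let $S=\sigma I+bN$. By (1), the function $P-\frac12\|\cdot\|_S^2$ is convex. Thus, for every $Y$,

$$P(Y)\ge P_{t+1}+\langle\xi^{t+1},Y-W^{t+1}\rangle+\tfrac12\|Y-W^{t+1}\|_S^2.\tag{15}$$

Take $Y=W^t$, and use (14), $N\succeq0$ and $\frac12-p\ge\eta p$. □

*Proof (Theorem 1).* For a sequence $X$, write $|X|_T=(\sum_{t=1}^T\|X^t\|^2)^{1/2}$. The first equation of (7) and $V^0=0$ give $(1-p)|V|_T\le|\delta|_T+p|V|_T$. Together with (11), this yields

$$|V|_T\le\frac{|\delta|_T}{1-2p},\qquad|\xi|_T\le b\Big(1+\eta+p+\frac{1+p}{1-2p}\Big)|\delta|_T.\tag{16}$$

(a) Under either hypothesis, Lemma 2 gives $E_t-E_{t+1}\ge c\|\delta^{t+1}\|^2$ for some $c>0$. Since $E_0=P_0$ and $E_t\ge\inf P$, the sequence $\delta^t$ is square summable. By (16) and Lemma 1, so are $V^t$, $\xi^t$, $r^t$ and $U^{t+1}-U^t=\rho r^{t+1}$.

Let $W^{t_k}\to W^*$. Comparing $W^{t_k}$ with $W^*$ in (10) gives $\limsup_kP_{t_k}\le P(W^*)$. By lower semicontinuity, $P_{t_k}\to P(W^*)$. Closedness of the limiting subdifferential now gives

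$$0\in\partial P(W^*)=\partial f(W^*)-bGW^*.$$

The KKT conditions follow from $r^t\to0$ and $U^t=-b\Omega^t$.

(b) If $\eta=2$, then $p\le\frac18$. So (12) gives $|\delta|_T^2\le16\Delta/(7b)$, and (16) gives $|\xi|_T\le\frac{37}8b|\delta|_T$. Hence $|\xi|_T^2\le\frac{1369}{28}b\Delta\le98\beta\Delta$ for every $T$. □

## B PROOF OF THEOREM 2

The next lemma compares the iterates with an arbitrary fixed point. It serves both Theorem 2 and Theorem 3.

**Lemma 3.** *Let Assumptions 1 and 2 hold with $\eta\le1$, and let all $h_i$ be $\sigma$-convex. Fix $Y$ with $P(Y)<\infty$. Put $X^t=W^t-Y$, $S=\sigma I+bN$ and*

$$H_t=E_t-P(Y)+\frac{\eta(1-3p)}4A_t+\frac\eta2\Phi_t,\qquad\Phi_t=\langle V^t,X^t\rangle_B+\tfrac12\|X^t\|_\Gamma^2 .$$

*Then*

$$H_{t+1}-H_t\le-\frac\sigma2\|\delta^{t+1}\|^2-\frac\eta2\Big[P_{t+1}-P(Y)+A_{t+1}+\tfrac12\|X^{t+1}\|_S^2\Big],\tag{17}$$

$$P_t-P(Y)+\tfrac18A_t\ \le\ H_t\ \le\ P_t-P(Y)+A_t+\tfrac12\|X^t\|^2_{\eta^2bI+bN}.\tag{18}$$

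*Proof.* Write $\delta=\delta^{t+1}$. By (7),

$$\|\delta\|_B^2=(1-p)A_{t+1}+pA_t-p(1-p)J_t.$$

Since $\gamma I\succeq\eta B$, inequality (13) implies

$$E_{t+1}-E_t\le-\tfrac\sigma2\|\delta\|^2-\eta\big[(1-p)A_{t+1}+pA_t\big].$$

Next, expand the difference of $\Phi$ and use (7):

$$\begin{aligned}\Phi_{t+1}-\Phi_t&=\langle B(V^{t+1}-V^t)+\Gamma\delta,X^{t+1}\rangle+\langle V^t,\delta\rangle_B-\tfrac12\|\delta\|_\Gamma^2\\&\le-\langle\xi^{t+1},X^{t+1}\rangle+\tfrac{1+p}2A_t+\tfrac{1-p}2A_{t+1}.\end{aligned}$$

By (15), $-\langle\xi^{t+1},X^{t+1}\rangle\le P(Y)-P_{t+1}-\frac12\|X^{t+1}\|_S^2$. Insert these bounds into $H_{t+1}-H_t$. The coefficients of $A_t$ and $A_{t+1}$ are, respectively,

$$\eta\Big(-p+\frac{1+p}4-\frac{1-3p}4\Big)=0,\qquad\eta\Big(-(1-p)+\frac{1-p}4+\frac{1-3p}4\Big)=-\frac\eta2 .$$

This proves (17).

For (18), the total coefficient $\frac12+\frac{\eta(1-3p)}4$ of $A_t$ in $H_t$ lies in $[\frac38,\frac34]$. Also,

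$$\tfrac\eta2|\langle V^t,X^t\rangle_B|\le\tfrac14A_t+\tfrac{\eta^2}4\|X^t\|_B^2.$$

The lower bound follows from $\eta^2B\preceq\eta\Gamma$. The upper bound follows from $\eta^2B\preceq\eta\Gamma\preceq\eta^2bI+bN$. □

**Lemma 4.** *In the setting of Theorem 2, let $\tau=\lceil8/\eta\rceil$. Then $E_t$ is nonincreasing, and for every $s\ge0$,*

$$\operatorname{gap}_\nu(W^s)+\tfrac12A_s\le29\,(E_s-E_{s+\tau}).$$

*Proof.* Here $\sigma=-\nu$ and $\nu=\eta^2b=\eta\gamma\le\gamma$. Thus (13) gives $E_t-E_{t+1}\ge\frac\gamma2\|\delta^{t+1}\|^2$. Let $R=E_s-E_{s+\tau}$. Summing this inequality and applying Cauchy–Schwarz, we obtain

$$\frac\nu2\sum_{j=1}^\tau\|\delta^{s+j}\|^2\le R,\qquad\nu\|W^{s+j}-W^s\|^2\le2\eta jR\quad(1\le j\le\tau).\tag{19}$$

Let $Y$ minimize $\psi=P+\nu\|\cdot-W^s\|^2$, and apply Lemma 3 with this $Y$. The quantity to be bounded is

$$\Xi=\operatorname{gap}_\nu(W^s)+\tfrac12A_s=E_s-P(Y)-\nu\|X^s\|^2.$$

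We bound $H_{s+\tau}-H_s$ from both sides.

*Lower bound.* The function $\psi-\frac12\|\cdot\|^2_{\nu I+bN}$ is convex, so $\frac12\|X^s\|^2_{\nu I+bN}\le\operatorname{gap}_\nu(W^s)$. By (18),

$$H_s\le2\Xi+\nu\|X^s\|^2.$$

By (18), the inequality $\psi(W^{s+\tau})\ge\psi(Y)$, and (19),

$$H_{s+\tau}\ge P_{s+\tau}-P(Y)\ge\nu\|X^s\|^2-2\eta\tau R.$$

Therefore $H_{s+\tau}-H_s\ge-2\Xi-2\eta\tau R$.

*Upper bound.* Let $t=s+j$ with $1\le j\le\tau$. We have $P_t+A_t\ge E_t\ge E_s-R$. By (19), we also have

$$\tfrac12\|X^t\|_S^2\ge-\tfrac\nu2\|X^t\|^2\ge-\nu\|X^s\|^2-2\eta jR.$$

So the bracket in (17), evaluated at index $t$, is at least $\Xi-R-2\eta jR$. Summing (17) and using (19) gives

$$H_{s+\tau}-H_s\le R-\frac{\eta\tau}2(\Xi-R)+\frac{\eta^2\tau(\tau+1)}2R .$$

Put $k=\eta\tau\in[8,9]$, so that $\eta^2\tau(\tau+1)\le k(k+1)$. The two bounds combine to

$$(k-4)\,\Xi\le(k^2+6k+2)\,R.$$

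The convex polynomial $k^2+6k+2-29(k-4)$ is negative at $k=8$ and at $k=9$. Hence $\Xi\le29R$. □

*Proof (Theorem 2).* Since $\nu/(4\beta)=\eta^2/2<\eta$, Theorem 1(a) applies. By Lemma 4, for every $T$,

$$\sum_{s=0}^{T-1}\operatorname{gap}_\nu(W^s)\le29\sum_{j=0}^{\tau-1}(E_j-E_{T+j})\le29\tau\Delta\le\frac{261\,\Delta}\eta.\qquad\square$$

*Proof (Corollary 2).* In outer iteration $k$, the energy starts at $P(W_k,F_k)$. It is nonincreasing and ends at a value of at least $P(W_{k+1},F_k)\ge P(W_{k+1},F_{k+1})$. Apply Lemma 4 with $s=0$ and sum over $k$. □

## C PROOF OF THEOREM 3

*Proof (Theorem 3).* Apply Lemma 3 with $Y=W^*$ and $\sigma=\mu=\eta^2b$. By (18), the bracket in (17) is at least $H_{t+1}$. Thus $(1+\eta/2)H_{t+1}\le H_t$.

We have $V^0=0$, $\eta\Gamma\preceq S$ and $\frac12\|X^0\|_S^2\le\Delta$. Hence $H_0=\Delta+\frac\eta4\|X^0\|_\Gamma^2\le\frac32\Delta$. It follows that

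$$P_t-P(W^*)+\tfrac18A_t\le H_t\le\tfrac32(1+\eta/2)^{-t}\Delta.\tag{20}$$

Strong convexity gives the distance bound. □

*Proof (Corollary 1).* We may assume $\Delta>0$. Run $n=\lceil1421\nu\Delta/\varepsilon^2\rceil$ consecutive windows of $\tau$ rounds. Let $\widehat W$ be the first point of the window with the smallest energy drop. By Lemma 4,

$$e:=\operatorname{gap}_\nu(\widehat W)\le\frac{29\Delta}{n}\le\frac{\varepsilon^2}{49\nu}.$$

Start a second run at $\widehat W$, with the same penalty, on $\widetilde P=P+\nu\|\cdot-\widehat W\|^2$. Its local terms are $\nu$-strongly convex and its initial optimality gap is $e$. Let $Y$ be its minimizer. By (20), $H_t\le\eta^4e/144$ after $t=O(\eta^{-1}\log(2/\eta))$ rounds.

Both $W^t$ and $W^{t+1}$ lie within $\sqrt{2H_t/\nu}$ of $Y$. Moreover,

$$\|GV^t\|^2\le\frac{A_t}{b(1-p^2)}\le\frac{32H_t}{3\nu}.$$

Since $0\preceq Q\preceq\frac52bI$, the subgradient (11) of $\widetilde P$ has norm at most $12b\sqrt{H_t/\nu}\le\sqrt{\nu e}$. Finally, $\|W^{t+1}-\widehat W\|\le2\sqrt{2e/\nu}$. Therefore

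$$\operatorname{dist}(0,\partial P(W^{t+1}))\le\sqrt{\nu e}+2\nu\|W^{t+1}-\widehat W\|\le7\sqrt{\nu e}\le\varepsilon.\qquad\square$$

## D PROOF OF THEOREM 4

Let $\eta=\sqrt{\nu/b}\le\frac12$ and $n=2T$. Define

$$\Upsilon(s)=\begin{cases}2bs^2,&s\le0,\\-\frac\nu2s^2,&0\le s\le1,\\ \frac\nu2(s-2)^2-\nu,&s\ge1.\end{cases}$$

This function is $\nu$-weakly convex and has a $4b$-Lipschitz derivative. Also $\Upsilon\ge-\nu$ and $\Upsilon(0)=\Upsilon'(0)=0$. For $u\in\mathbb R^{2n}$, with the convention $u_0=1$, set

$$\Psi(u)=\frac b2\sum_{j=1}^{2n}(u_j-u_{j-1})^2+\sum_{j=1}^{2n}\Upsilon(u_j).$$

We first show that $\Psi$ can be decreased substantially near any point with a zero tail. We then distribute $\Psi$ over the nodes.

**Lemma 5.** *If $u_j=0$ for all $j>2T$, there is $y\in\mathbb R^{2n}$ with*

$$\Psi(u)-\Psi(y)-3\nu\|y-u\|^2\ge\frac{b\eta}{768}.$$

*Proof.* Write $u=u^+-u^-$ for the positive and negative parts. Taking positive parts does not increase any squared difference. Hence $\Psi(u)\ge\Psi(u^+)+2b\|u^-\|^2$.

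Let $q\in\{0,\dots,2T\}$ be the last index with $u_q>\frac12$, and let $m=\lceil\pi/\eta\rceil$. Then $m\le4/\eta\le2/\eta^2\le2T$, so $q+m\le2n$. Define $\phi_{q+j}=\sin(\pi j/m)$ for $0\le j\le m$, and $\phi_j=0$ elsewhere. We have $\|\phi\|^2=m/2$. For $q<j<q+m$,

$$2\phi_j-\phi_{j-1}-\phi_{j+1}=\omega\phi_j,\qquad\text{where }\ \omega=2-2\cos\frac\pi m\le\frac{\pi^2}{m^2}\le\frac\nu b .$$

Let $y=u^++a\phi$ with $a=1/96$. On the support of $\phi$, both $u^+$ and $y$ take values in $[0,1]$, where $\Upsilon$ is quadratic. Summation by parts gives

$$\Psi(y)-\Psi(u^+)=(b\omega-\nu)\Big(a\langle u^+,\phi\rangle+\frac{a^2}2\|\phi\|^2\Big)-ab\sin\frac\pi m\,\big(u_q^++u_{q+m}^+\big)\le-\frac{ab}m .$$

Here we used $u_q^+>\frac12$ and $\sin(\pi/m)\ge2/m$.

Finally, $3\nu\|y-u\|^2\le6\nu\|u^-\|^2+3\nu ma^2$, and $6\nu\le2b$. So the quantity in the lemma is at least

$$\frac{ab}m-3\nu ma^2\ge b\eta\Big(\frac a4-12a^2\Big)=\frac{b\eta}{768}.\qquad\square$$

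*Proof (Theorem 4).* Split the nodes into groups 1 and 2, of sizes $C_1=\lceil C/2\rceil$ and $C_2=\lfloor C/2\rfloor$. Put $\kappa=C_1C_2/C$, so that $\kappa\le C_l\le3\kappa$ for $l=1,2$. For $x\in\mathbb R^n$, with $x_0=1$, give each node $i$ in group $l$ the local term

$$h_i(x)=\frac\kappa{C_l}\Big[\frac b2\sum_{\substack{1\le j\le n\\ j\equiv l\ (\mathrm{mod}\ 2)}}(x_j-x_{j-1})^2+\sum_{j=1}^n\Upsilon(x_j)\Big].$$

It is $\nu$-weakly convex and has a $6b$-Lipschitz gradient. Since $b\le\nu T$,

$$\Delta_0:=P(0)-\inf P\le\kappa\big(\tfrac b2+2n\nu\big)\le\tfrac92\kappa\nu T.$$

*Progress per round.* Let $\mathcal E_k$ be the span of the first $k$ coordinate vectors. Suppose that $k\equiv l\pmod 2$. Then a local term of group $l$ is the sum of a function of the first $k$ coordinates and a function of the remaining ones. The latter has zero gradient at zero. Hence the gradient map and every strongly convex proximal map preserve $\mathcal E_k$.

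Each node therefore preserves $\mathcal E_k$ or $\mathcal E_{k+1}$, for every $k<n$. By induction, all rows of the output $W$ lie in $\mathcal E_T$.

*Reduction to the chain.* Call a matrix group-constant if its rows equal a vector $x$ on group 1 and a vector $x'$ on group 2. Encode such a matrix by

$$(x_1,x_1',x_2',x_2,x_3,x_3',\dots)\in\mathbb R^{2n}.$$

Its clustering penalty is $\frac b2\kappa\|x-x'\|^2$. Consequently, its objective value is $\kappa$ times the value of $\Psi$ at its code.

Let $\overline W$ be obtained from $W$ by averaging within each group, and let $u$ be its code. Then $u_j=0$ for $j>2T$. Weak convexity and the variance decomposition give

$$P(W)\ge P(\overline W)+\tfrac{b-\nu}2\|W-\overline W\|^2\ge P(\overline W)+\nu\|W-\overline W\|^2 .$$

Take $y$ from Lemma 5, and let $Y$ be the group-constant matrix with code $y$. We have

$$\|Y-W\|^2=\|Y-\overline W\|^2+\|W-\overline W\|^2,\qquad\|Y-\overline W\|^2\le3\kappa\|y-u\|^2.$$

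Therefore

$$\operatorname{gap}_\nu(W)\ge\kappa\big[\Psi(u)-\Psi(y)-3\nu\|y-u\|^2\big]\ge\frac{\kappa b\eta}{768}\ge\frac{\Delta_0}{3456\,\eta T}.$$

*Scaling.* We have $\Delta_0>0$ because $\nabla P(0)\ne0$. Replace $h_i(x)$ by $s^2h_i(x/s)$, where $s^2=\Delta/\Delta_0$. This preserves the curvature bounds and the support argument, and it multiplies both sides of the last display by $s^2$. The gradient bound follows from (5). □

## E PROOF OF PROPOSITION 1

*Proof.* By symmetry, the rows remain equal under both updates. On such matrices, $G$ acts as the identity and $N$ as zero.

(a) Here $p<\frac12$ and $\gamma<0$. Choose $0<\mu<-\gamma/(1-p)$. By Lemma 1, each coordinate $(x,v)$ of $(W^t,V^t)$ evolves by

$$x'-x=(1-p)v'+pv,\qquad b(1-p^2)(v'-v)+\gamma(x'-x)+\mu x'=0.$$

The characteristic polynomial of this linear map is proportional to

$$b(1-p^2)(z-1)^2+\big((\gamma+\mu)z-\gamma\big)\big((1-p)z+p\big).$$

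Its leading coefficient is $(1-p)(b+\rho d+\mu)>0$. Its constant term exceeds the leading coefficient by $-\gamma-\mu(1-p)>0$. Hence the map has determinant greater than one, and its powers are unbounded.

A vector $(x,0)$ with $x\ne0$ is not an eigenvector, since $v=v'=0$ forces $x'=x=0$. Its orbit therefore contains a basis of $\mathbb R^2$ and must be unbounded. Because $p<\frac12$, bounded positions would give bounded velocities. So $W^t$ is unbounded.

(b) Put $a=\mu/(\rho+b+\mu)\le\mu/(6\beta)$ and $\theta=\rho/(\rho-b)\in(1,2)$. Using $U^t=-b\Omega^t$, the centralized update gives

$$W^{t+1}=(1-a)F\Omega^t,\qquad\Omega^{t+1}=(1-\theta a)\Omega^t .$$

Thus $W^t=(1-a)(1-\theta a)^{t-1}W^0$ for $t\ge1$, which proves the first claim.

For $\mu=\beta/T$ and $t\le T$, Bernoulli's inequality gives $\|W^t\|\ge\frac23\|W^0\|$, so $P(W^t)\ge\frac49\Delta$. Solving (4) and using $\mu\le\nu$, we get

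$$\operatorname{gap}_\nu(W^t)=\frac{\mu}{\mu+2\nu}P(W^t)\ge\frac{4\beta\Delta}{27\nu T}.\qquad\square$$
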